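\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newcommand{\md}{\operatorname{md}}
\newcommand{\tr}{\operatorname{tr}}

\title{Worst-case sensitivity of roots in a three-term recurrence,\\ and multiple eigenvalues of periodic chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We first determine how accurately the coefficients of a recurrence $p_{n+1}(z)=Q(z)p_n(z)-p_{n-1}(z)$ fix the roots of $p_n$. Let $p_0=1$, and let $Q$ and $p_1$ be complex polynomials of degree $k$ whose coefficients are at most $K$, and leading coefficients at least $1/K$, in modulus, where $K$ is a sufficiently large constant. For $n\ge3$ and $0<\epsilon\le1$, the largest displacement of the roots caused by errors $\epsilon$ in the coefficients has exact order $\max\{\epsilon^{1/(2k)},(\epsilon/n)^{1/(3k)}\}$, with constants independent of $n$, $k$ and $\epsilon$. This limits the accuracy of every method of evaluation. We then consider tridiagonal matrices of period $k$ with non-zero off-diagonal entries. If the first and last diagonal entries are free, the largest possible Jordan block has order exactly $3k$, and it occurs in every dimension $nk$ with $n\ge3$. For strictly periodic matrices the order is at most $3k-2$, and we construct blocks of order $5k/2-1$ for every even $k$. Consequences for lattices formed by Kronecker sums are noted.
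\end{abstract}

\noindent{\small\textit{\textbf{Keywords.} three-term recurrences; perturbation of roots; $k$-Toeplitz matrices; Jordan blocks; exceptional points.}}

\bigskip

Let a sequence of polynomials be generated by $p_{n+1}=Q_kp_n+\gamma p_{n-1}$, where $Q_k$ has degree $k\ge1$ and $\gamma\in\mathbb C$ is non-zero. Dividing $Q_k$ by $\sqrt{-\gamma}$ and $p_n$ by $(\sqrt{-\gamma})^n$ gives the normal form
\begin{equation}\label{rec}
p_{n+1}(z)=Q(z)p_n(z)-p_{n-1}(z),
\end{equation}
which is used throughout. The limits of the roots as $n\to\infty$ are described by the theorem of Beraha, Kahane and Weiss \cite{BKW}. Hariprasad and Venkatapathi \cite{HV} studied the convergence to this limiting set, which consists of curves and up to $2k$ critical roots, and derived Chebyshev and Chebyshev-Taylor approximations for finite $n$. One of their motives was the round-off error of general eigenvalue solvers: a semi-analytical method reads only the $\mathcal O(k)$ coefficients of the recurrence, and never forms a matrix of dimension $nk$.

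We ask how much accuracy such a method can gain. General perturbation bounds for roots and eigenvalues have the exponent $1/(nk)$ \cite{BEK}, and say almost nothing when $n$ is large. The $2k$ critical roots can coincide, which suggests the exponent $1/(2k)$. The first part of this paper shows that, for bounded coefficients with leading coefficients bounded away from zero, this is the correct worst-case exponent as long as the error $\epsilon$ exceeds $n^{-2}$. For smaller errors the worst displacement is of order $(\epsilon/n)^{1/(3k)}$ (Theorem \ref{sharp}). The second part treats periodic chains, and constructs chains in which $3k$ eigenvalues coalesce (Theorem \ref{chains}). The upper bound on multiplicities that we start from is an instance of the Wronskian argument of Stothers and Mason \cite{St,Ma}, and similar identities are familiar as structure relations of semi-classical orthogonal polynomials \cite{Mar}. The two-sided estimate and the extremal chains for general $k$ are, to our knowledge, new.

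\section{Multiplicity of roots and the nature of their sensitivity}\label{roots}

For a triple of polynomials $(Q,p_0,p_1)$ put
\[
p_{-1}=Qp_0-p_1,\qquad R=p_0^2-p_1p_{-1}.
\]
We say that the triple has \emph{type} $(k,r)$, where $0\le r<k$, if
\[
\deg Q=k,\qquad \deg p_0\le r,\qquad \deg p_1=k+r,\qquad \deg R\le 2k .
\]
Then $\deg p_n=nk+r$ for $n\ge1$. The recurrences of \cite{HV}, with $p_0=1$ and $\deg p_1=k$, have type $(k,0)$, and their critical roots are among the roots of $R$. The other values of $r$ will cover chains that end in an incomplete period. Note that $R\ne0$. Otherwise $\deg p_0^2<\deg p_1$ would force $p_{-1}=p_0=0$, and hence $p_1=0$.

The quadratic form $p_j^2-Qp_jp_{j-1}+p_{j-1}^2$ is unchanged by a step of \eqref{rec}. With $w_j=p_{j+1}-p_{j-1}=Qp_j-2p_{j-1}$ we therefore have, for all $j\ge0$,
\begin{equation}\label{pell}
R=p_j^2-Qp_jp_{j-1}+p_{j-1}^2,\qquad 4R=w_j^2-(Q^2-4)p_j^2 .
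\end{equation}
Let $\partial$ denote differentiation with respect to $z$, or with respect to a parameter on which the triple depends, and define
\begin{equation}\label{omega}
\Omega_j(\partial)=(2p_j^2-Qp_jp_{j-1})\,\partial Q+(Q^2-4)(p_j\,\partial p_{j-1}-p_{j-1}\,\partial p_j).
\end{equation}
When $j$ is replaced by $j+1$, the first bracket increases by $(Q^2-4)p_j^2+2R$ and the last bracket decreases by $p_j^2\,\partial Q$. Hence
\begin{equation}\label{tele}
\Omega_n(\partial)=2nR\,\partial Q+\Omega_0(\partial).
\end{equation}
The second relation in \eqref{pell} gives
\[
4(2R\,\partial w_j-w_j\,\partial R)=2p_j\big[Qw_jp_j\,\partial Q+(Q^2-4)(w_j\,\partial p_j-p_j\,\partial w_j)\big].
\]
On substituting $w_j=Qp_j-2p_{j-1}$, the square bracket becomes $2\Omega_j(\partial)$. Writing $W_j=\Omega_j(d/dz)$, we obtain
\begin{equation}\label{wron}
p_jW_j=2Rw_j'-w_jR' .
\end{equation}

For $n\ge1$ we have $\deg w_n=\deg p_n+k$, and so $2\deg w_n>\deg R$. The leading terms on the right of \eqref{wron} then do not cancel, and $W_n$ is a non-zero polynomial of degree $\deg R+k-1$. By \eqref{omega}, it vanishes to order at least $m-1$ at an $m$-fold root of $p_n$. This proves the following.

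\begin{prop}\label{mult}
For a triple of type $(k,r)$ and any $n\ge1$, the multiplicities $m_1,m_2,\dots$ of the distinct roots of $p_n$ satisfy
\[
\sum_i(m_i-1)\le\deg W_n=\deg R+k-1\le3k-1 .
\]
\end{prop}

\subsection*{Motion of the roots under a perturbation}

For polynomials $f,g$ of the same degree, the \emph{matching distance} $\md(f,g)$ is the least $\delta$ for which their roots, counted with multiplicity, can be paired at distances at most $\delta$. Let $K\ge1$. A triple of type $(k,r)$ is called \emph{$K$-bounded} if the coefficients of $Q,p_0,p_1$ have modulus at most $K^k$, and
\[
|Q(z)|\ge3,\qquad |p_1(z)|\ge|p_0(z)|+1\qquad\text{for }|z|\ge K.
\]
Induction gives $|p_n|>|p_{n-1}|$ in that region, and therefore
\begin{equation}\label{outside}
|w_n(z)|\ge|p_n(z)|>0\qquad\text{for }|z|\ge K,\ n\ge1 .
\end{equation}

Take two $K$-bounded triples $(Q,p_0,p_1)$ and $(\tilde Q,\tilde p_0,\tilde p_1)$ of type $(k,r)$ whose coefficients differ by at most $\epsilon$. Suppose that the first has $\deg R\le d$, where $k\le d\le2k$. We estimate $\md(p_n,\tilde p_n)$ by following each root from one triple to the other. Identity \eqref{tele} shows that the roots obey a differential equation whose degree does not depend on $n$.

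We write $X\lesssim Y$ for $X\le C^kY$, where $C$ depends only on $K$. Since the roots of $Q$ and $p_1$ lie in $|z|<K$, evaluation at $z=K$ shows that their leading coefficients have modulus at least $(2K)^{-2k}$. Fix a root $z_0$ of $p_n$, so that $|z_0|<K$, and put
\[
\|f\|_\rho=\max_{|z-z_0|\le\rho}|f(z)| .
\]
We use the following standard facts for a polynomial $f$ of degree at most $\nu$, where $\nu\le5k$.
\begin{itemize}
\item[(a)] $\|f\|_\rho\ge(\rho/\rho')^\nu\|f\|_{\rho'}$ for $\rho\le\rho'$, and $\rho\|f'\|_\rho\le\nu\|f\|_\rho$. Moreover, the largest modulus of a coefficient of $f$ and the norms $\|f\|_\rho$ with $1\le\rho\le4K$ agree up to factors $C^k$.
\item[(b)] There is a set $E\subset[0,\rho]$ of measure at least $3\rho/4$ such that $|f(z)|\ge e^{-12\nu}\|f\|_\rho$ whenever $|z-z_0|\in E$. Since two such sets intersect, $\|fg\|_\rho\gtrsim\|f\|_\rho\|g\|_\rho$ for any two such polynomials.
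\end{itemize}
Part (a) consists of the inequalities of Bernstein and Cauchy, and (b) is a form of Cartan's lemma. To check (b), let $y_i$ be the distances from $z_0$ to the roots of $f$. On the circle $|z-z_0|=y$ we have $\log(\|f\|_\rho/|f(z)|)\le\sum_i\log\big((\rho+y_i)/|y-y_i|\big)$. Each term is non-negative, and its mean over $0\le y\le\rho$ is at most $1+\log6<3$. Markov's inequality now gives $E$.

The analysis has three steps.

\begin{enumerate}
\item \emph{Lower bounds for $R$ and $Q'$.} In $|z|\ge K$ we have $|p_1|\ge1$ and $R/p_1=p_0^2/p_1-p_{-1}$, where $p_0^2/p_1$ vanishes at infinity. So $-p_{-1}$ is the polynomial part of the Laurent series of $R/p_1$, and Cauchy's estimate gives $\|p_{-1}\|_1\lesssim\|R\|_1$. It follows that $\|p_0\|_1^2=\|R+p_1p_{-1}\|_1\lesssim\|R\|_1$, and
\[
1\lesssim\|p_1\|_1=\|Qp_0-p_{-1}\|_1\lesssim\|R\|_1^{1/2}+\|R\|_1 .
\]
Thus $\|R\|_1\gtrsim1$. Also $\|Q'\|_1\gtrsim1$, by the bound on the leading coefficient. By (a),
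\begin{equation}\label{low}
\|R\|_\rho\gtrsim\rho^d,\qquad \rho\|Q'\|_\rho\gtrsim\rho^k\ge\rho^d\qquad(0<\rho\le1).
\end{equation}

\item \emph{A lower bound for $W_n$.} We show that there is a constant $C_1\ge1$, depending only on $K$, such that
\begin{equation}\label{Wlow}
\|W_n\|_\rho\gtrsim n\|R\|_\rho\|Q'\|_\rho\qquad\text{for }\rho_n\le\rho\le1,\qquad \rho_n:=\min\{1,C_1n^{-1/k}\}.
\end{equation}

First let $\rho=1$. By (b) there is a circle $|z-z_0|=y$, with $2K\le y\le4K$, on which $|R|\gtrsim1$. This circle lies in $|z|\ge K$ and encloses all the roots of $w_n$. Hence
\[
\frac1{2\pi i}\oint\Big(\frac{2w_n'}{w_n}-\frac{R'}{R}\Big)dz\ \ge\ 2\deg w_n-\deg R\ \ge\ 2nk,
\]
and the integrand has modulus at least $n/(2K)$ at some point of the circle. By \eqref{wron}, $W_n$ is this integrand multiplied by $Rw_n/p_n$. Using \eqref{outside} and (a) we get $\|W_n\|_1\gtrsim n$. This is \eqref{Wlow} for $\rho=1$, because $\|R\|_1\|Q'\|_1\lesssim1$.

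Next let $C_1n^{-1/k}\le\rho\le1$. Choose $j\in\{0,1\}$ for which $\|p_j\|_\rho$ is larger. As $w_0=2p_1-Qp_0$ and $w_1=Qp_1-2p_0$, we have $\|w_j\|_\rho\lesssim\|p_j\|_\rho$. By \eqref{wron}, (a) and (b),
\[
\|p_j\|_\rho\|W_j\|_\rho\lesssim\|2Rw_j'-w_jR'\|_\rho\lesssim\rho^{-1}\|R\|_\rho\|p_j\|_\rho .
\]
Since $W_1=W_0+2RQ'$, either value of $j$ gives, with \eqref{low},
\[
\|W_0\|_\rho\lesssim\rho^{-1}\|R\|_\rho\lesssim\rho^{-k}\|R\|_\rho\|Q'\|_\rho\le C_1^{-k}\,n\|R\|_\rho\|Q'\|_\rho .
\]
On the other hand, $\|nRQ'\|_\rho\gtrsim n\|R\|_\rho\|Q'\|_\rho$ by (b). The implied constants do not involve $C_1$, so a large enough $C_1$ makes $\|W_0\|_\rho\le\|nRQ'\|_\rho$. Now \eqref{Wlow} follows from $W_n=2nRQ'+W_0$.

\item \emph{The path of a root.} Assume that $\epsilon<(2K)^{-2k}$. Join the two triples by a straight segment with parameter $s\in[0,1]$, and mark the corresponding polynomials by a superscript $s$. The leading coefficients of $Q^s$ and $p_1^s$ never vanish, so $p_n^s$ has constant degree. Its roots are algebraic functions of $s$. They can be listed as continuous functions on $[0,1]$ that are analytic outside a finite set. Let $z(s)$ be one of them, with $z(0)=z_0$.

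Along this path both $p_n^s$ and its total derivative vanish. Hence \eqref{omega} and \eqref{tele} give
\begin{equation}\label{ode}
W_n^s\,\frac{dz}{ds}+V^s=0,\qquad W_n^s=2nR^s(Q^s)'+W_0^s,\qquad V^s=2nR^s\,\partial_sQ^s+\Omega_0(\partial_s).
\end{equation}
Put $\Delta=\min\{1,|z(1)-z_0|\}$, which we may assume to be positive, and set
\[
\rho=\max\{\Delta,\rho_n\},\qquad \eta=\Delta^{d+k}\rho^{-k},\qquad \Sigma=n\big(\|R\|_\rho+\rho\|Q'\|_\rho\big).
\]
We claim that $\eta\lesssim\epsilon$. In proving this we may suppose that $\epsilon\le\eta$.

Since $\deg W_n\le d+k-1$, we obtain from (a), \eqref{Wlow} and \eqref{low} that
\begin{equation}\label{mainterm}
\Delta\|W_n\|_\Delta\ge(\Delta/\rho)^{d+k}\rho\|W_n\|_\rho\gtrsim\eta\,n\,\frac{\|R\|_\rho\cdot\rho\|Q'\|_\rho}{\rho^d}\gtrsim\eta\Sigma .
\end{equation}
On $|z-z_0|\le1$, each of $R^s-R$, $(Q^s)'-Q'$, $W_0^s-W_0$, $\partial_sQ^s$ and $\Omega_0(\partial_s)$ has modulus $\lesssim\epsilon$. So on $|z-z_0|\le\Delta$,
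\begin{equation}\label{errterm}
\Delta|W_n^s-W_n|+|V^s|\lesssim\epsilon(\Sigma+n\epsilon+1)\lesssim\epsilon\Sigma .
\end{equation}
The last inequality uses $n\epsilon\le n\eta\le n\rho^d\lesssim\Sigma$ and $1\le n\rho^k\lesssim\Sigma$.

Let $E\subset[0,\Delta]$ be the set given by (b) for $W_n$ and the radius $\Delta$. By \eqref{mainterm} and \eqref{errterm}, there is $C_2=C_2(K)$ such that, whenever $|z-z_0|\in E$, we have $\Delta|W_n|\ge C_2^{-k}\eta\Sigma$ while the left side of \eqref{errterm} is at most $C_2^k\epsilon\Sigma$. Suppose that $\eta\ge4C_2^{2k}\epsilon$. Then $\Delta|W_n^s|\ge3C_2^k\epsilon\Sigma$ at these points, and \eqref{ode} gives $|dz/ds|\le\Delta/3$ whenever $|z(s)-z_0|\in E$. But the function $|z(s)-z_0|$ takes every value in $E$, so
\[
\tfrac34\Delta\le\int_{\{s\,:\,|z(s)-z_0|\in E\}}\Big|\frac{dz}{ds}\Big|\,ds\le\tfrac13\Delta .
\]
This contradiction proves the claim.
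\end{enumerate}

By the choice of $\rho$ we have $\eta\ge\min\{\Delta^d,\ C_1^{-k}n\Delta^{d+k}\}$. As $d\ge k$, the claim gives
\[
\Delta\le C\max\{\epsilon^{1/d},(\epsilon/n)^{1/(d+k)}\}
\]
with $C$ depending only on $K$. By \eqref{outside}, the roots of $p_n$ and $\tilde p_n$ lie in $|z|<K$, so $|z(1)-z_0|\le2K\Delta$. The paths thus pair the roots at the distance stated below. In the remaining case $\epsilon\ge(2K)^{-2k}$ we have $\epsilon^{1/d}\ge(2K)^{-2}$, and the trivial bound $\md(p_n,\tilde p_n)\le2K$ is enough. We have proved the following theorem.

\begin{theorem}\label{upper}
Let two $K$-bounded triples of type $(k,r)$ have coefficients that differ by at most $\epsilon$. Suppose that one of them has $\deg R\le d$, where $k\le d\le2k$. Then for every $n\ge1$,
\[
\md(p_n,\tilde p_n)\le C_K\max\big\{\epsilon^{1/d},\ (\epsilon/n)^{1/(d+k)}\big\},
\]
where $C_K$ depends only on $K$.
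\end{theorem}

\subsection{Recurrences that attain the bound}\label{attain}

Let $U_j$ be the monic Chebyshev polynomials, given by $U_{-1}=0$, $U_0=1$ and $U_{j+1}=xU_j-U_{j-1}$. For $n\ge2$ put
\begin{equation}\label{weyl}
\phi_n(x)=\frac{U_{n-2}(x)}{U_{n-1}(x)}=\sum_{j=1}^{n-1}\frac{c_j}{x-2\cos(j\pi/n)},\qquad c_j=\frac2n\sin^2\frac{j\pi}{n},\qquad\sum_jc_j=1 .
\end{equation}
When $p_0=1$ we have $p_n=p_1U_{n-1}(Q)-U_{n-2}(Q)$. Consecutive $U_j$ have no common root, so the roots of $p_n$ are the solutions of $p_1=\phi_n(Q)$, with the same multiplicities. We take $p_1$ from a tangent to the graph of $\phi_n$:
\begin{equation}\label{tangent}
Q=\xi+z^k,\qquad p_0=1,\qquad p_1=\phi_n(\xi)+\phi_n'(\xi)z^k .
\end{equation}
If $\xi$ is a point of inflection, then $z^{3k}$ divides $p_n$. We need such a point for which the coefficients in \eqref{tangent} stay bounded as $n$ grows.

\begin{lemma}\label{flex}
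There is an absolute constant $L\ge1$ such that for each $n\ge3$ there is $\xi_n\in\mathbb C$ with
\[
\phi_n''(\xi_n)=0,\qquad|\xi_n|\le L,\qquad|\phi_n(\xi_n)|\le L,\qquad 1/L\le|\phi_n'(\xi_n)|\le L,
\]
and with $|\phi_n'''|\le Ln$ on the disc $|x-\xi_n|\le1/(Ln)$.
\end{lemma}

\begin{proof}
The rational function $\phi_n''$ has $n-1$ triple poles and a triple zero at infinity, so it has $3n-6>0$ finite zeros. Let $\xi$ be one of them, and put $\mu=\phi_n(\xi)$. If $\phi_n'(\xi)=0$, then $\mu U_{n-1}-U_{n-2}$ has a root of multiplicity at least three. For $\mu=0$ this is impossible, since $U_{n-2}$ has simple roots. For $\mu\ne0$ it contradicts Proposition \ref{mult} applied to the triple $(x,\mu,\mu x-1)$, for which $R=\mu^2-\mu x+1$. Thus $\phi_n'(\xi)\ne0$. Any finite set of values of $n$ can therefore be covered by enlarging $L$, and it remains to treat large $n$.

Near $x=0$ let $t(x)=(x+i\sqrt{4-x^2})/2$. Then $t+1/t=x$, $t(0)=i$, $t'(0)=1/2$ and $t''(0)=-i/4$. From $U_j=(t^{j+1}-t^{-j-1})/(t-t^{-1})$ we get
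\[
\phi_n=t+(t-t^{-1})\frac{t^{2n}}{1-t^{2n}} .
\]
Put $t_n=n^{-1/n}\exp(\pi i\lfloor n/2\rfloor/n)$ and $b_n=t_n+1/t_n$. Then $t_n^{2n}=n^{-2}$, $t_n\to i$ and $b_n\to0$, and $t(b_n)=t_n$ for large $n$. Since $2t'(0)/t(0)=-i$, we have
\[
g_n(v):=n^2(\phi_n-t)(b_n+v/n)\longrightarrow2ie^{-iv}
\]
locally uniformly for $v\in\mathbb C$. Consequently
\[
\phi_n''(b_n+v/n)=t''(b_n+v/n)+g_n''(v)\longrightarrow-i/4-2ie^{-iv}.
\]
The limit is non-constant and has a zero. By Hurwitz's theorem, $\phi_n''$ has a zero $\xi_n=b_n+\mathcal O(1/n)$. Finally, the formulas $\phi_n=t+n^{-2}g_n$, $\phi_n'=t'+n^{-1}g_n'$ and $\phi_n'''=t'''+ng_n'''$ show that $\phi_n(\xi_n)\to i$, that $\phi_n'(\xi_n)\to1/2$, and that $\phi_n'''=\mathcal O(n)$ on $|x-\xi_n|\le1/n$.
\end{proof}

Let $\mathcal C_k(K)$ be the set of triples $(Q,1,p_1)$ in which $Q$ and $p_1$ have degree $k$, all their coefficients have modulus at most $K$, and their leading coefficients have modulus at least $1/K$. Let $\mathcal E_K(n,k,\epsilon)$ be the supremum of $\md(p_n,\tilde p_n)$ over pairs in $\mathcal C_k(K)$ whose coefficients differ by at most $\epsilon$. Put
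\[
\omega(n,k,\epsilon)=\max\big\{\epsilon^{1/(2k)},(\epsilon/n)^{1/(3k)}\big\}=
\begin{cases}\epsilon^{1/(2k)},&\epsilon\ge n^{-2},\\[2pt](\epsilon/n)^{1/(3k)},&\epsilon\le n^{-2}.\end{cases}
\]

\begin{theorem}\label{sharp}
There are absolute constants $c>0$ and $K_0$ such that, for $K\ge K_0$, $k\ge1$, $n\ge3$ and $0<\epsilon\le1$,
\[
c\,\omega(n,k,\epsilon)\le\mathcal E_K(n,k,\epsilon)\le C_K\,\omega(n,k,\epsilon),
\]
where $C_K$ depends only on $K$. For these $K$, $k$ and $n$, the largest multiplicity of a root of $p_n$ over $\mathcal C_k(K)$ is exactly $3k$.
\end{theorem}

\begin{proof}
For a triple in $\mathcal C_k(K)$ and $|z|\ge6K^2$, both $|Q|$ and $|p_1|$ are at least $|z|^k\big(1/K-K/(|z|-1)\big)>3$. So the triple is $6K^2$-bounded, and Theorem \ref{upper} with $d=2k$ gives the upper bound.

For the lower bound take \eqref{tangent} with $\xi=4$ or $\xi=\xi_n$, and perturb it by replacing $p_1$ with $p_1+\epsilon$. By \eqref{weyl} we have $|\phi_n(4)|\le1/2$ and $1/36\le|\phi_n'(4)|\le1/4$. So all these triples lie in $\mathcal C_k(K_0)$ with $K_0=\max\{36,L+1\}$. The unperturbed polynomial $p_n$ vanishes at $0$. If $z$ is any root of the perturbed one, then $h=z^k$ satisfies
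\begin{equation}\label{taylor}
\phi_n(\xi+h)-\phi_n(\xi)-\phi_n'(\xi)h=\epsilon .
\end{equation}

Let $\xi=4$. For $|h|\le1$ we have $|\phi_n''(4+h)|\le2$, so the left side of \eqref{taylor} has modulus at most $|h|^2$. Every solution therefore has $|h|\ge\epsilon^{1/2}$, and the matching distance is at least $\epsilon^{1/(2k)}$.

Let $\xi=\xi_n$ and $\epsilon\le n^{-2}$. For $|h|\le1/(Ln)$ the left side of \eqref{taylor} has modulus at most $Ln|h|^3$. Every solution therefore has
\[
|h|\ge\min\big\{1/(Ln),\ (\epsilon/(Ln))^{1/3}\big\}\ge L^{-1}(\epsilon/n)^{1/3},
\]
and the matching distance is at least $L^{-1}(\epsilon/n)^{1/(3k)}$. So $c=1/L$ suffices. In this second example $z^{3k}$ divides $p_n$, and Proposition \ref{mult} excludes higher multiplicities.
\end{proof}

\begin{Corollary}
Under the assumptions of Theorem \ref{sharp}, consider any method that receives the coefficients of a triple in $\mathcal C_k(K)$ with absolute errors up to $\epsilon$ and returns $nk$ approximate roots of $p_n$. For some input its error in the matching distance is at least $c\,\omega(n,k,\epsilon)/2$. In the worst case, the number of binary places of the coefficients that is necessary and sufficient to fix the roots to within $\delta\le1$ is
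\[
\max\big\{2k\log_2(1/\delta),\ 3k\log_2(1/\delta)-\log_2n\big\}+\mathcal O_K(k).
\]
\end{Corollary}

Indeed, the two triples of each pair in the proof above can produce the same input, and one output cannot be closer than half their matching distance to both. The second statement follows by solving $\omega(n,k,\epsilon)=C\delta$ for $\epsilon$, with the constants on the two sides of Theorem \ref{sharp}.

\section{Multiple eigenvalues of chains and lattices}

By a \emph{chain of period $k$} we mean a complex tridiagonal matrix $M$ of dimension $N\ge k$ formed as follows. The diagonal entries $a_j$, the superdiagonal entries $x_j$ and the subdiagonal entries $y_j$ have period $k$, and $u_j=x_jy_j\ne0$. Two \emph{end terms} $\sigma$ and $\tau$ are then added to the first and the last diagonal entry. End terms represent boundary conditions, and they occur for instance in the Laplacian of a weighted path. When $\sigma=\tau=0$ the chain is a tridiagonal $k$-Toeplitz matrix.

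An eigenvector of a chain is determined by its first component. An eigenvalue of multiplicity $m$ therefore has a single Jordan block of order $m$, and is called an exceptional point of order $m$ in physics. Without periodicity $m$ can equal $N$. Nilpotent tridiagonal matrices with non-zero off-diagonal entries exist in every dimension and serve as tests for eigenvalue solvers; see \cite{Bl} and the references there. Among chains of period one, the inverses of Kac--Murdock--Szeg\H o matrices have at most double eigenvalues \cite{FM}, and third-order points were reported for complex end terms in \cite{BJ}. The effect of a diagonal of period two on the Jordan structure was studied in \cite{DT}.

For general $k$, the characteristic polynomial depends on the $2k+2$ parameters $a_j,u_j,\sigma,\tau$, and one degree of freedom is a scaling. Counting parameters thus suggests a largest multiplicity of $2k+1$, or $2k-1$ without end terms. The constructions below exceed these counts by amounts proportional to $k$.

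Section \ref{transfer} transfers the upper bounds to chains, and Section \ref{extremal} states the constructions. Examples and lattices follow.

\subsection{The recurrence of a chain with end terms}\label{transfer}

Let $\chi_N(z)=\det(zI+M)$, whose roots are the negatives of the eigenvalues. Write $[i,j]$ for the corresponding determinant on the rows and columns $i,\dots,j$, taken without end terms, with $[i,i-1]=1$ and $[i,i-2]=0$. The usual transfer matrices (see \cite{HV,BA}) satisfy
\begin{equation}\label{prod}
T_j=\begin{bmatrix}z+a_j&-u_j\\1&0\end{bmatrix},\qquad
T_i\cdots T_j=\begin{bmatrix}[i,j]&-u_j[i,j-1]\\ {[i+1,j]}&-u_j[i+1,j-1]\end{bmatrix}.
\end{equation}
Expanding $\chi_N$ in $\sigma$ and $\tau$ gives
\begin{equation}\label{chi}
\chi_N=\ell^TT_1\cdots T_N\,v,\qquad \ell=(1,\sigma)^T,\qquad v=(1,-\tau/u_N)^T .
\end{equation}
Let $N=nk+r$ with $0\le r<k$. Put $\Gamma=T_1\cdots T_k$, choose $\kappa$ with $\kappa^2=\det\Gamma=u_1\cdots u_k$, and set
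\begin{equation}\label{data}
Q=\kappa^{-1}\tr\Gamma,\qquad p_j=\kappa^{-j}\,\ell^T\Gamma^jT_1\cdots T_r\,v\qquad(j\ge-1).
\end{equation}
By the Cayley--Hamilton theorem these polynomials satisfy \eqref{rec}, and $\chi_N=\kappa^np_n$.

\begin{prop}\label{chainupper}
Let $M$ be a chain of period $k$ and dimension $N$, and let $n=\lfloor N/k\rfloor$.
\begin{enumerate}
\item[(i)] $M$ has at least $N-3k+1$ distinct eigenvalues, and its Jordan blocks have order at most $3k$. If $\sigma=\tau=0$, these numbers improve to $N-3k+3$ and $3k-2$.
\item[(ii)] Let $\tilde M$ be a second chain of the same period and dimension. Suppose that in both chains $|a_j|,|\sigma|,|\tau|\le K$ and $1/K\le|u_j|\le K$, and that corresponding parameters differ by at most $\epsilon\le1$. Then the eigenvalues can be paired at distances at most $C_K\,\omega(n,k,\epsilon)$, where $C_K$ depends only on $K$. If $M$ has no end terms and $k\ge2$, the bound improves to $C_K\max\{\epsilon^{1/(2k-2)},(\epsilon/n)^{1/(3k-2)}\}$.
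\end{enumerate}
\end{prop}

\begin{proof}
We have $\deg p_0\le r$, and $\kappa Q$ and $\kappa p_1$ are monic of degrees $k$ and $k+r$. Also
\begin{equation}\label{back}
p_{-1}=\kappa\,\ell^T(T_{r+1}\cdots T_k)^{-1}v
\end{equation}
has degree at most $k-r$. So $\deg R\le2k$, and the triple has type $(k,r)$. If $\sigma=\tau=0$, then $p_{-1}$ is a constant multiple of $[r+2,k-1]$ by \eqref{prod}, and $\deg R\le2k-2$. This agrees with the count of isolated limit points in \cite{dBH}. Part (i) now follows from Proposition \ref{mult}.

For (ii), a diagonal similarity makes the off-diagonal entries equal to $\sqrt{u_j}$. By Gershgorin's theorem, the roots of $p_1$ and of all the non-constant determinants $[i,j]$ lie in $|z|\le5K$. The same holds for $Q$, because at a root of $Q$ the matrix $\Gamma^2$ is scalar and so $[1,2k-1]=0$. The polynomial $p_0$ is either monic of degree $r$ with roots in this disc, or a constant of modulus at most $1+K^3$. So for $|z|\ge10K$,
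\[
|Q|\ge K^{-k/2}(|z|/2)^k,\qquad|p_1|\ge K^{-k/2}(|z|/2)^{k+r},\qquad|p_0|\le(1+K^3)(2|z|)^r .
\]
The coefficients are $\lesssim1$, so both triples are $K'$-bounded for some $K'$ that depends only on $K$. Choose the sign of $\tilde\kappa$ so that $|\tilde\kappa+\kappa|\ge|\kappa|$. Then $|\tilde\kappa-\kappa|\le|\tilde\kappa^2-\kappa^2|/|\kappa|\lesssim\epsilon$, and by \eqref{data} the coefficients of the two triples differ by $\lesssim\epsilon$. Apply Theorem \ref{upper} with $d=2k$ or $d=2k-2$.
\end{proof}

\subsection{Chains with large Jordan blocks}\label{extremal}

The recurrences \eqref{tangent} arise from period one by the substitution $x=\xi+z^k$, in the manner of the polynomial mappings of Geronimo and Van Assche \cite{GV}. It is not automatic that they belong to a chain. Recovering the entries requires a continued fraction with $k$ linear partial quotients, whereas a ratio of polynomials in $z^k$ has none when $k>1$. We get around this by factoring $R$ along geometric progressions of roots of unity.

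\begin{theorem}\label{chains}
\begin{enumerate}
\item[(i)] For every $k\ge1$ and $n\ge3$ there is a chain of period $k$ and dimension $nk$, with end terms, that has a Jordan block of order $3k$.
\item[(ii)] For every even $k\ge2$ and every $n\ge2$ there is a chain of period $k$ and dimension $nk+k/2-1$, without end terms, that has a Jordan block of order $5k/2-1$.
\end{enumerate}
\end{theorem}

Both constructions are carried out in the appendix. Part (i) attains the bound of Proposition \ref{chainupper}(i) for every $k$, and part (ii) attains it for $k=2$.

In part (i), adding $\epsilon$ to $\sigma$ changes $\chi_N$ to $\chi_N+\epsilon\psi$, where $\psi$ is the determinant with the first row and column removed. Since all $u_j\ne0$, the polynomials $\chi_N$ and $\psi$ have no common root. The $3k$ coincident eigenvalues therefore move by a distance asymptotic to a non-zero multiple of $\epsilon^{1/(3k)}$ as $\epsilon\to0$. So the exponent $1/(3k)$ in Proposition \ref{chainupper}(ii) cannot be increased.

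\subsection{Examples of chains}

\begin{enumerate}
\item For $n=3$ one can take $\xi=0$ in \eqref{tangent}. Then $Q=z^k$, $p_1=-z^k$ and $p_3=-z^{3k}$. For $k=2$, after scaling, a corresponding chain has $(a_1,a_2)=(-3,3)$, $(u_1,u_2)=(-1,-8)$ and $\sigma=-\tau=4$:
\[
M=\begin{bmatrix}
1&1&0&0&0&0\\-1&3&1&0&0&0\\0&-8&-3&1&0&0\\0&0&-1&3&1&0\\0&0&0&-8&-3&1\\0&0&0&0&-1&-1
\end{bmatrix}.
\]
The leading principal minors of $zI+M$ are
\[
z+1,\quad(z+2)^2,\quad z^3+z^2-4,\quad z^4+4z^3+4z^2-8,\quad z^5+z^4-4z^2-8z-8,\quad z^6 .
\]
An error $\epsilon$ in the last entry moves all six eigenvalues by about $(8\epsilon)^{1/6}$. For $\epsilon=10^{-16}$ this is about $3\times10^{-3}$.

\item Without end terms, $(a_1,a_2)=(1,-1)$ and $(u_1,u_2)=(1,-4)$ give $\chi_4=z^4$. For period four,
\[
(a_j)=(0,2,0,-2),\qquad(u_j)=(-6+2\sqrt5,\ 4-2\sqrt5,\ 4+2\sqrt5,\ -6-2\sqrt5)
\]
give $\chi_9=z^9$, where the count of parameters suggests multiplicity seven.
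\end{enumerate}

\subsection{Lattices formed by Kronecker sums of chains}

The lattices of \cite{HV} are Kronecker sums of chains, and their eigenvalues are the sums of eigenvalues of the summands. So the bounds of Proposition \ref{chainupper}(ii) add when each chain is perturbed. By the multinomial theorem, a Kronecker sum of nilpotent Jordan blocks of orders $m_i$ has index of nilpotency $1+\sum_i(m_i-1)$. Proposition \ref{chainupper} and Theorem \ref{chains} then give the following.

\begin{Corollary}
The Jordan blocks of a Kronecker sum of $\nu$ chains with periods $k_1,\dots,k_\nu$ have order at most $3(k_1+\dots+k_\nu)-\nu+1$, whatever the size of the lattice. With end terms allowed, this order is attained for all side lengths $n_ik_i$ with $n_i\ge3$.
\end{Corollary}

\section{Summary}

For recurrences in $\mathcal C_k(K)$ with $K\ge K_0$ and $n\ge3$, errors $\epsilon\le1$ in the coefficients move the roots of $p_n$ in the worst case by an amount of order $\max\{\epsilon^{1/(2k)},(\epsilon/n)^{1/(3k)}\}$. Working with the recurrence thus replaces the general exponent $1/(nk)$ by $1/(3k)$, and no method of evaluation can guarantee a larger one. For periodic chains with end terms, $3k$ is the exact largest order of a Jordan block.

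Two points are not settled here. For chains we proved that the exponent $1/(3k)$ is sharp, but not the dependence on $n$, since the entries in Theorem \ref{chains} are not shown to stay bounded as $n$ grows. Without end terms, the largest Jordan block is determined only for $k\le2$. For larger $k$ its order is at most $3k-2$, and at least $5k/2-1$ when $k$ is even.

\section*{Appendix}

\subsection*{Continued fractions and roots of unity}

Let $F$ be a polynomial of degree $\nu\ge1$. We call a polynomial $G$ \emph{normal modulo $F$} if $F$ and $G$ are coprime and there are no non-zero polynomials $P,S$ with
\begin{equation}\label{pade}
PG\equiv S\pmod F,\qquad\deg P+\deg S\le\nu-2 .
\end{equation}
The first lemma is the classical link between the Euclidean algorithm and tridiagonal matrices.

\begin{lemma}\label{euclid}
If $G$ is normal modulo $F$, there are $a_1,\dots,a_\nu$ and non-zero $u_1,\dots,u_{\nu-1}$ such that $[1,\nu]$ is a constant multiple of $F$, and $[2,\nu]$ is a constant multiple of the remainder of $G$ modulo $F$.
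\end{lemma}

\begin{proof}
Let $F_0=F$, let $F_1$ be the remainder of $G$, and let $F_2,F_3,\dots$ be the further Euclidean remainders. Then $F_j\equiv P_jG\pmod F$ with $\deg P_j=\nu-\deg F_{j-1}$. By coprimality the last non-zero remainder is a constant. A drop of two or more in the degree would give a solution of \eqref{pade}, so $\deg F_j=\nu-j$ for $0\le j\le\nu$. After the $F_j$ are made monic, the divisions read $F_{j-1}=(z+a_j)F_j-u_jF_{j+1}$ with $u_j\ne0$ for $j<\nu$, and $F_{\nu-1}=z+a_\nu$. Hence $F_j=[j+1,\nu]$.
\end{proof}

Put $q=e^{2\pi i/k}$ and $l=\lfloor k/2\rfloor$. For $a\ne0$ let $\Pi_{a,m}(z)=\prod_{j=0}^{m-1}(1-q^jz/a)$. This polynomial divides $1-z^k/a^k$ when $m\le k$, and it satisfies
\begin{equation}\label{pearson}
(1-z/a)\,\Pi_{a,m}(qz)=(1-q^mz/a)\,\Pi_{a,m}(z).
\end{equation}

\begin{lemma}\label{normal}
Let $a,b\ne0$.
\begin{enumerate}
\item[(i)] If $a^k$, $b^k$ and $c$ are distinct, then $G=\Pi_{a,l}\Pi_{b,k-l}$ is normal modulo $F=z^k-c$.
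\item[(ii)] If $k=2l\ge4$, then $G=\Pi_{a,l}$ is normal modulo $F=z^{l-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
In both cases $F$ and $G$ are coprime. By \eqref{pearson} we have $\pi_1(z)G(qz)=\pi_2(z)G(z)$, where $\pi_1(0)=\pi_2(0)=1$ and the polynomials $\pi_1,\pi_2$ have degree two in (i) and degree one in (ii). Suppose that \eqref{pade} has a solution, write $S=PG-FH$, and form the $q$-analogue of a Wronskian
\[
\Phi(z)=\pi_1(z)S(qz)P(z)-\pi_2(z)S(z)P(qz).
\]
The terms containing $G$ cancel, and so
\[
\Phi(z)=\pi_2(z)F(z)H(z)P(qz)-\pi_1(z)F(qz)H(qz)P(z).
\]
In (i) we have $F(qz)=F(z)$, and the quotient $\Phi/F$ vanishes at $0$. So $zF$ divides $\Phi$, while $\deg\Phi\le k$. In (ii), $z^{l-1}$ divides $\Phi$, while $\deg\Phi\le l-2$. Thus $\Phi=0$ in both cases.

It follows that the rational function $S/(PG)$ is invariant under $z\mapsto qz$. It therefore has the same order, say $m$, at all $k$ points $aq^j$. Then $S/P$ has order $m+1$ at $l$ of these points and order $m$ at the other $k-l$. As $m$ and $m+1$ are not both zero, $PS$ vanishes at $l$ or more of the points. This contradicts $\deg PS\le l-3$ in (ii). In (i) the same argument applies to the disjoint set of points $bq^j$. This gives $\deg PS\ge2l\ge k-1$, again a contradiction.
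\end{proof}

\subsection*{Proof of Theorem \ref{chains}(i)}

Take the triple \eqref{tangent} with $\xi=\xi_n$, so that $p_n$ has a root of multiplicity $3k$ at $0$. We first show that
\begin{equation}\label{factor}
R=R(0)(1-z^k/a^k)(1-z^k/b^k)\qquad\text{with }a^k\ne b^k .
\end{equation}
Since $R$ is a polynomial in $z^k$ with coefficients independent of $k$, it is enough to consider $k=1$. The triple root forces $\deg R=2$ by Proposition \ref{mult}, and $W_n$ is then a non-zero multiple of $z^2$. Consecutive $p_j$ have no common root because $p_0=1$, so \eqref{pell} gives $R(0)=p_{n-1}(0)^2\ne0$. By \eqref{tele} and \eqref{wron}, $W_n=2nR+2Rw_0'-w_0R'$. A double root of $R$ would be a root of $W_n$, and hence would be $0$, which has been excluded. This proves \eqref{factor}.

Return to general $k$. From $R=1-p_1p_{-1}$ we see that $p_{-1}$ has degree $k$ and is coprime to $R$. So it is a constant multiple of some $z^k-c$ with $c\notin\{a^k,b^k\}$. Put $B=\Pi_{a,l}\Pi_{b,k-l}$, which divides $R$, and
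\[
\Lambda=\begin{bmatrix}p_1&B\\-R/B&p_{-1}\end{bmatrix}.
\]
The entries of $\Lambda$ have degree $k$, its determinant is $1$ and its trace is $Q$. Hence $(\Lambda^j)_{11}=p_j$ for all $j\ge0$. We show that $\Lambda$ is conjugate, by a constant matrix, to the transfer matrix of one period of a chain.

Apply Lemmas \ref{euclid} and \ref{normal}(i) with $F=p_{-1}$ and $G=B$, put $u_k=1$, and form $\Gamma=T_1\cdots T_k$. The entries $[1,k]$ and $[2,k]$ of its first column span the same two-dimensional space as $B$ and $p_{-1}$. So $\Lambda e_2=G_0\Gamma e_1$ for a constant invertible matrix $G_0$, where $e_1,e_2$ are the standard basis vectors.

The polynomial matrix $G_1=\Gamma^{-1}G_0^{-1}\Lambda$ has second column $e_1$ and a constant non-zero determinant. Its first column is therefore $(f,c')^T$ with $c'$ constant. The entry $(\Gamma G_1)_{11}=f\,[1,k]-c'[1,k-1]$ has degree at most $k$, so $f$ is constant as well. Thus $G_0^{-1}\Lambda G_0=\Gamma H$, where $H=G_1G_0$ is constant and invertible.

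The coefficient of $z^k$ in $\Gamma$ is $e_1e_1^T$, and $\tr(\Gamma H)=Q$ is monic. So $H_{11}=1$, and we can factor
\[
H=H_-H_+,\qquad H_-=\begin{bmatrix}1&0\\H_{21}&\det H\end{bmatrix},\qquad H_+=\begin{bmatrix}1&H_{12}\\0&1\end{bmatrix}.
\]
Multiplying $T_1$ on the left by $H_+$ only changes $a_1$. Multiplying $T_k$ on the right by $H_-$ only changes $a_k$ and multiplies $u_k$ by $\det H$. Hence $\hat\Gamma=H_+\Gamma H_-$ is again the transfer matrix of one period, with all $u_j\ne0$, and it is conjugate to $\Lambda$ by a constant matrix.

We conclude that $p_j=\ell^T\hat\Gamma^jv$ for some constant vectors $\ell$ and $v$. The leading coefficient of $p_1$ is $\ell_1v_1$, so $\ell_1v_1\ne0$. By \eqref{chi}, $p_n/(\ell_1v_1)$ is the polynomial $\chi_{nk}$ of this chain with the end terms $\sigma=\ell_2/\ell_1$ and $\tau=-u_kv_2/v_1$. \qed

\subsection*{Proof of Theorem \ref{chains}(ii)}

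Let $k=2l$. The function $\phi_{n+1}'$ has $n$ double poles and a double zero at infinity, so it has a finite zero $\xi$. As $U_{n-1}$ has simple roots, $\phi_{n+1}(\xi)\ne0$. Put $\beta=-1/\phi_{n+1}(\xi)$ and $\alpha=1/\beta$. Then $\xi$ is a multiple root of $U_n+\beta U_{n-1}$.

This polynomial belongs to the triple $(x,1,x+\beta)$, for which $R=1+\beta x+\beta^2$. By Proposition \ref{mult} the root is exactly double. As in part (i), \eqref{pell} gives $R(\xi)\ne0$, which means that
\[
g:=\xi+\alpha+\beta\ne0 .
\]
Choose $a$ with $a^k=-g$, and put $Z=z^{l-1}$. It suffices to find one period such that
\begin{equation}\label{goal}
[1,l-1]=[l+1,k-1]=Z,\quad u_l\cdots u_{k-1}=\alpha,\quad u_ku_1\cdots u_{l-1}=\beta,\quad\tr\Gamma=z^k+\xi .
\end{equation}
Indeed, with $r=l-1$, $\kappa=1$ and $\sigma=\tau=0$, equations \eqref{data} and \eqref{back} then give $p_0=Z$ and $p_{-1}=-Z/\alpha=-\beta Z$. Hence
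\[
\chi_{nk+l-1}=Z\cdot(U_n+\beta U_{n-1})(\xi+z^k),
\]
which vanishes at $0$ to order $l-1+2k=5k/2-1$.

For $l=1$ take $(a_1,a_2)=(a,-a)$ and $(u_1,u_2)=(\alpha,\beta)$. Now let $l\ge2$. Factor $z^k+g=S_1S_2$ into monic polynomials of degree $l$, with $S_2$ proportional to $\Pi_{a,l}$. By Lemmas \ref{euclid} and \ref{normal}(ii), we can fill the sites $1,\dots,l-1$ so that $[1,l-1]=Z$ and $Y:=[2,l-1]$ is proportional to the remainder of $S_2$ modulo $Z$. Put $X=[1,l-2]$ and $\varpi=u_1\cdots u_{l-2}$. Taking determinants in \eqref{prod} shows that $XY\equiv\varpi\pmod Z$. Since also $S_1S_2\equiv g\pmod Z$, there are constants $a_l,a_k,s_1,s_2$ with
\[
S_1=(z+a_l)Z-s_1X,\qquad S_2=(z+a_k)Z-s_2Y,\qquad s_1s_2\varpi=g .
\]
This defines the diagonal entries at the sites $l$ and $k$. On the sites $l+1,\dots,k-1$ place the block of the sites $1,\dots,l-1$ in reverse order. Then $[l+1,k-1]=Z$, $[l+2,k-1]=X$ and $[l+1,k-2]=Y$.

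Four products remain to be chosen. Take $\lambda,\mu$ with $\lambda\mu=\alpha/g$ and $(1-\lambda)(1-\mu)=\beta/g$. These conditions prescribe the sum and the product of $\lambda$ and $\mu$, so they can be met. Set
\[
u_{l-1}=(1-\lambda)s_1,\qquad u_l=\lambda s_1,\qquad u_{k-1}=\mu s_2,\qquad u_k=(1-\mu)s_2 .
\]
All four are non-zero, and the two products in \eqref{goal} have the required values.

For the trace, write $\Gamma=\Gamma_1\Gamma_2$ with $\Gamma_1=T_1\cdots T_l$ and $\Gamma_2=T_{l+1}\cdots T_k$, and let $A_i$ and $D_i$ be the upper and lower diagonal entries of $\Gamma_i$. The upper right entries are $-u_lZ$ and $-u_kZ$, and their ratio is $\theta=u_l/u_k$. Eliminating the off-diagonal entries by means of the determinants gives
\[
\tr\Gamma=(A_1+\theta D_2)(A_2+\theta^{-1}D_1)-\theta\det\Gamma_2-\theta^{-1}\det\Gamma_1 .
\]
By \eqref{prod},
\[
A_1=(z+a_l)Z-u_{l-1}X,\quad D_1=-u_lY,\quad A_2=(z+a_k)Z-u_{k-1}Y,\quad D_2=-u_kX,
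\]
so the two factors are $S_1$ and $S_2$. Also $\theta\det\Gamma_2=\alpha$ and $\theta^{-1}\det\Gamma_1=\beta$. Therefore $\tr\Gamma=z^k+g-\alpha-\beta=z^k+\xi$, and \eqref{goal} holds. \qed

\end{document}
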